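\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,url}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{A networked small-gain theorem for sub-systems with finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ofir and Margaliot showed that a static linear interconnection of finite-gain sub-systems is finite-gain stable if a matrix formed from the gains and the interconnection is discrete-time diagonally stable (DTDS). We consider discrete-time sub-systems, possibly nonlinear and time-varying, whose gain bounds hold over a common window of delays $\tau,\dots,\tau+h$. We give a weaker condition that is necessary and sufficient for a gain bound that is uniform in $\tau$ and in the sub-systems. For $h=\infty$ it reduces to DTDS. Two estimates, both of sharp order, compare the conditions. Over networks of all sizes, the largest factor by which the new condition increases the admissible gains is $1+\Theta(h^{-2})$ as $h\to\infty$. For $n$ sub-systems and any fixed $\tau\geq1$, DTDS is necessary for robust stability when $h\geq C_0n^{1/4}$, whereas for $1\le h\leq c_0n^{1/4}$ there are networks for which it is not. Here $c_0,C_0$ are absolute constants.
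\end{abstract}

\begin{IEEEkeywords}
Input-to-output stability, networked systems, diagonal stability, finite memory, partial coloring.
\end{IEEEkeywords}

\section{Introduction}

Small-gain theorems certify the stability of a network from very little information: one gain for each sub-system, and the interconnection. Ofir and Margaliot~\cite{OM} proved such a theorem for $n$ sub-systems connected through a matrix $A$. If $\Gamma$ is the diagonal matrix of gains and $\Gamma A$ is (block) discrete-time diagonally stable (DTDS), then the network has a finite $L_2$ gain. This test uses the signs in $A$, and it coincides with the scaled small-gain test of robust control~\cite{Doyle}.

The closest earlier results on whether the test can be weakened are:
(1)~the converse theorems of Shamma~\cite{Shamma} and of Megretski and Treil~\cite{MT}, by which it is necessary when arbitrary time-varying sub-systems are allowed;
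(2)~the theorem of Poolla and Tikku~\cite{PT}, by which slowly varying sub-systems suffice for such a converse;
(3)~Treil's theorem~\cite{Treil} that, for complex matrices, it can be arbitrarily conservative for time-invariant linear sub-systems; and
(4)~Friedland's characterization~\cite{Friedland} of the best absolute norm of a matrix, which corresponds to time-varying gains with no memory.
The classes of sub-systems in (1) and (2) have unbounded memory, so they may store input energy for an arbitrarily long time. Finite impulse response (FIR) filters and channels with bounded delay spread cannot do this.

Here, we prove a discrete-time small-gain theorem that uses the length $h$ of the memory. Its condition is implied by DTDS, and it is necessary and sufficient for a gain bound that is uniform in a common delay $\tau$. The case $h=\infty$ contains the discrete-time form of~\cite[Theorem~1]{OM}. The main work is to determine how much the condition improves on DTDS. We show that the largest improvement, over networks of all sizes, is a factor $1+\Theta(h^{-2})$. We also show that $\Theta(n^{1/4})$ is the least memory for which there is no improvement in any network of $n$ sub-systems. Above this threshold we obtain the converse in (1), for static interconnections, using only periodic FIR sub-systems with $O(n^{1/4})$ taps. We are not aware of earlier versions of either estimate.

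Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} states the three theorems and proves the first. Section~\ref{sec:app} gives applications, and Section~\ref{sec:disc} lists what remains open. The other two theorems are proved in the Appendix.

The notation is as follows. Signals are functions on $\Z$, and matrices act on them pointwise in time. For $S\subseteq\Z$, let $\|x\|_S^2:=\sum_{t\in S}\|x(t)\|^2$. We write $\|x\|_T$ when $S=\{0,\dots,T\}$, and $\|x\|$ when $S=\Z$. The shift is $(\sigma x)(t):=x(t-1)$, and $S-J:=\{s-j: s\in S,\ j\in J\}$. We fix block sizes $m_1,\dots,m_n$ with sum $m$. If a vector, signal or matrix $Y$ has $m$ rows, then $Y_i$ is its $i$th block of rows. The Frobenius norm is $\|\cdot\|_F$. A contraction is a linear map of norm at most one. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Preliminaries}\label{sec:pre}

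\subsection{Diagonal stability}
For $M\in\R^{m\times m}$, let
\[
\nu(M):=\inf_D\|D^{1/2}MD^{-1/2}\|,
\]
where $D=\diag(d_1I_{m_1},\dots,d_nI_{m_n})$ with all $d_i>0$. We call $M$ DTDS if $M^\top DM\prec D$ for such a $D$, that is, if $\nu(M)<1$. The next lemma is standard, and its rank bound is that of~\cite{Pataki}.

\begin{Lemma}\label{lem:cert}
Let $\lambda>0$. Then $\nu(M)\geq\lambda$ iff there is a matrix $Y\neq0$ such that
\begin{equation}\label{eq:cert}
\|(MY)_i\|_F\geq\lambda\|Y_i\|_F,\quad i=1,\dots,n.
\end{equation}
One may take $Y$ with at most $2\sqrt n$ columns.
\end{Lemma}
\begin{IEEEproof}
Eq.~\eqref{eq:cert} gives $\|D^{1/2}MY\|_F\geq\lambda\|D^{1/2}Y\|_F$ for all $D$, so $\nu(M)\geq\lambda$. Conversely, consider the vectors with entries $\tr(MXM^\top)_{ii}-\lambda^2\tr X_{ii}$, where $X\succeq0$ and $\tr X=1$. They form a compact convex set. If it misses the non-negative orthant, separation gives $d_i\geq0$ with $M^\top DM\prec\lambda^2D$. Then $D\succ0$ and $\nu(M)<\lambda$. Otherwise, fix a non-negative vector in the set, and let $X=YY^\top$ be an extreme point among the matrices that produce it. There are $n+1$ linear constraints on $X$, so its rank $r$ satisfies $r(r+1)/2\leq n+1$.
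\end{IEEEproof}

\subsection{Contractions with prescribed delays}
An operator $(\Delta x)(t)=\sum_s\Delta(t,s)x(s)$ has \emph{delays in} $J\subseteq\Z$ if $\Delta(t,s)=0$ whenever $t-s\notin J$. Let $\cB(J)$ be the set of operators $\diag(\Delta_1,\dots,\Delta_n)$ in which each $\Delta_i$ is a contraction on $\ell_2(\Z;\R^{m_i})$ with delays in $J$.

Such contractions can be built by transporting energy. A \emph{plan} from a signal $p$ to a signal $q$ is a function $\pi(t,s)\geq0$ with
\[
\sum_t\pi(t,s)\leq\|p(s)\|^2,\qquad\sum_s\pi(t,s)\leq\|q(t)\|^2 .
\]
Given a plan, define
\begin{equation}\label{eq:plan}
\Delta(t,s):=\pi(t,s)\frac{q(t)p(s)^\top}{\|q(t)\|^2\|p(s)\|^2},
\end{equation}
with $\Delta(t,s):=0$ if $\pi(t,s)=0$. By Cauchy--Schwarz,
\[
|\langle z,\Delta x\rangle|\leq\sum_{t,s}\pi(t,s)\frac{\|z(t)\|}{\|q(t)\|}\frac{\|x(s)\|}{\|p(s)\|}\leq\|z\|\|x\|,
\]
so $\Delta$ is a contraction. Also, $(\Delta p)(t)=\vartheta(t)q(t)$, where $\vartheta(t):=\sum_s\pi(t,s)/\|q(t)\|^2\in[0,1]$.

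\begin{Lemma}\label{lem:hall}
Let $p,q$ be finitely supported. If $\|q\|_S^2\leq\|p\|_{S-J}^2+b^2$ for every subset $S$ of the support of $q$, then there is a contraction $\Delta$ with delays in $J$ such that $\|q-\Delta p\|^2\leq b^2$.
\end{Lemma}
\begin{IEEEproof}
By the max-flow min-cut theorem, some plan supported on $t-s\in J$ has total mass $\min_S(\|q\|^2-\|q\|_S^2+\|p\|_{S-J}^2)\geq\|q\|^2-b^2$. For this plan, $\|q-\Delta p\|^2\leq\sum_t(1-\vartheta(t))\|q(t)\|^2\leq b^2$.
\end{IEEEproof}

Let $H\geq0$ be an integer. A signal $f$ on $\{1,\dots,L\}$ is \emph{$H$-flat} if $\|f\|^2=L$ and
\[
\Big|\sum_{t\leq k}\|f(t)\|^2-k\Big|\leq H,\quad k=1,\dots,L.
\]

\begin{Lemma}\label{lem:flat}
Let $p$ be $H$-flat and $q$ be $H'$-flat, and extend both with period $L$. For every $\theta\in\Z$ there is an $L$-periodic contraction $\Delta$ with delays in $\{j:|j-\theta|\leq H+H'\}$ such that $\Delta p=q$. For $\theta=0$ it restricts to a contraction on signals on $\{1,\dots,L\}$.
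\end{Lemma}
\begin{IEEEproof}
Define $P$ by $P(0)=0$ and $P(s)-P(s-1)=\|p(s)\|^2$, and define $Q$ from $q$ in the same way. Let $\pi(t,s)$ be the length of
\[
[Q(t-1),Q(t)]\cap[P(s-1)+\theta,P(s)+\theta].
\]
This is a periodic plan with $\vartheta(t)=1$ wherever $q(t)\ne0$. Since $|P(s)-s|\leq H$ and $|Q(t)-t|\leq H'$, it vanishes unless $|t-s-\theta|\leq H+H'$. For $\theta=0$ it does not connect different periods. Now use~\eqref{eq:plan}.
\end{IEEEproof}

\section{A stability condition for networks with finite memory}\label{sec:main}

Consider $n$ discrete-time sub-systems with inputs $u_i$ and outputs $y_i$ in $\R^{m_i}$, connected by
\begin{equation}\label{eq:net}
u=v+Ay,
\end{equation}
where $A\in\R^{m\times m}$ and $v$ is an external input. All network signals vanish for $t<0$. Fix an integer $\tau\geq0$ and $h\in\{0,1,\dots\}\cup\{\infty\}$, and let $J_{\tau,h}:=\{j\in\Z:\tau\leq j\leq\tau+h\}$. We assume that there are $\gamma_i>0$ and $\beta_i\geq0$ such that every input-output pair satisfies
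\begin{equation}\label{eq:win}
\|y_i\|_S\leq\gamma_i\|u_i\|_{S-J_{\tau,h}}+\beta_i\quad\text{for all finite }S.
\end{equation}
Let $\Gamma:=\diag(\gamma_1I_{m_1},\dots,\gamma_nI_{m_n})$.

\begin{Remark}\label{rem:class}
For $\tau=0$ and $h=\infty$, Eq.~\eqref{eq:win} says that $\|y_i\|_T\leq\gamma_i\|u_i\|_T+\beta_i$ for all $T$. This is the hypothesis of~\cite{OM}. If a sub-system satisfies this hypothesis, and $y_i(t)$ depends only on $u_i(t-\tau-h),\dots,u_i(t-\tau)$, then~\eqref{eq:win} holds. Indeed, setting $u_i$ to zero outside $S-J_{\tau,h}$ does not change $y_i$ on $S$. Neither linearity nor time-invariance is needed.
\end{Remark}

For $M\in\R^{m\times m}$, define
\begin{align*}
\alpha_k(M)&:=\sup_{\Delta^{(1)},\dots,\Delta^{(k)}\in\cB(J_{0,h})}\|\Delta^{(k)}M\cdots\Delta^{(1)}M\|,\\
\rho_h(M)&:=\lim_{k\to\infty}\alpha_k(M)^{1/k}=\inf_k\alpha_k(M)^{1/k}.
\end{align*}
The shift commutes with $M$, and conjugation by the shift preserves $\cB(J)$. Hence $\alpha_k$ is unchanged if $J_{0,h}$ is replaced by any translate. The number $\rho_h(M)$ is positively homogeneous in $M$ and non-decreasing in $h$. Every scaling $D$ commutes with $\cB(J)$, so
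\begin{equation}\label{eq:easy}
\rho_h(M)\leq\nu(M).
\end{equation}

\begin{Theorem}\label{thm:sg}
Fix $A$, $h$, $\gamma_i$ and $\beta_i$. The following are equivalent.
\begin{enumerate}
\item $\rho_h(\Gamma A)<1$.
\item There are $K,\beta\geq0$ such that, for every $\tau\geq0$ and all sub-systems satisfying~\eqref{eq:win}, every solution of~\eqref{eq:net} satisfies
\[
\|y\|_T\leq K\|v\|_T+\beta\quad\text{for all }T.
\]
\end{enumerate}
Statement 1) follows even if 2) is assumed only for linear sub-systems with $\tau\geq1$.
\end{Theorem}

By~\eqref{eq:easy} and Remark~\ref{rem:class}, the implication from 1) to 2) contains the discrete-time form of~\cite[Theorem~1]{OM}. The new condition admits gains that are larger by the factor $\nu(\Gamma A)/\rho_h(\Gamma A)$. The next two theorems determine the size of this factor.

\begin{Theorem}\label{thm:rate}
Let $h$ be finite.
\begin{enumerate}
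\item If $h\geq32$, then for all $n$, all block sizes and all $M$,
\[
\rho_h(M)\geq\Big(1-\frac{24}{\lfloor h/32\rfloor^2}\Big)\nu(M).
\]
\item For every $h\geq1$ there is a matrix $M$, with all $m_i=1$, such that $\nu(M)=1$ and $\rho_h(M)\leq1-2^{-29}h^{-2}$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm:exact}
There are absolute constants $c_0,C_0>0$ with the following properties.
\begin{enumerate}
\item Let $h\geq C_0n^{1/4}$, with arbitrary block sizes. Then $\rho_h(M)=\nu(M)$ for all $M$. Moreover, if $\Gamma A$ is not DTDS, then for every $\tau\geq1$ there are linear periodic FIR sub-systems satisfying~\eqref{eq:win} with $\beta_i=0$, and a finitely supported $v$, such that $y$ is eventually equal to a non-zero periodic signal.
\item Let $1\leq h\leq c_0n^{1/4}$ and let all $m_i=1$. Then there is $A\in\R^{n\times n}$ that is not DTDS and satisfies $\rho_h(A)<1$. Thus, with all $\gamma_i=1$, the network is finite-gain stable for every $\tau$ and all sub-systems satisfying~\eqref{eq:win}.
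\end{enumerate}
\end{Theorem}

\begin{Remark}
Two weaker estimates follow from known tools. Repeating the columns of $Y$ in Lemma~\ref{lem:cert} periodically shows that memory $O(\sqrt n)$ makes DTDS necessary. Cutting time into frames of length about $h/2$ and using the rank-constrained Grothendieck inequality~\cite{BOV} gives a factor $1+O(h^{-1})$. In both arguments energy may move across a whole frame. The proofs in the Appendix use frames of length $h^2$, up to a constant, in which energy moves only $O(h)$ steps.
\end{Remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sg}]
Let $M:=\Gamma A$, and assume 1). Choose $\lambda>1$ with $\lambda\rho_h(M)<1$, so that $K_0:=1+\sum_{k\geq1}\lambda^k\alpha_k(M)$ is finite. Fix $T$, and set $u,v,y$ to zero after time $T$. For $S\subseteq\{0,\dots,T\}$, squaring~\eqref{eq:win} gives
\[
\|y_i\|_S^2\leq\|\lambda\gamma_iu_i\|^2_{S-J_{\tau,h}}+b_i^2,\qquad b_i^2:=\frac{\lambda^2\beta_i^2}{\lambda^2-1}.
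\]
By Lemma~\ref{lem:hall}, $y=\lambda\Delta\Gamma u+w$, with $\Delta\in\cB(J_{\tau,h})$ and $\|w\|^2\leq\sum_ib_i^2$. Hence
\[
(I-\lambda\Delta M)y=\lambda\Delta\Gamma v+w .
\]
The Neumann series gives $\|y\|\leq K_0(\lambda\|\Gamma\|\|v\|+\|w\|)$, which proves 2).

Now assume 2) for linear sub-systems with $\tau\geq1$. Scaling $v$ shows that we may take $\beta=0$. Suppose first that $h$ is finite. Let $x_0$ have finite support in $t\geq0$, and let $x_j:=\Delta^{(j)}Mx_{j-1}$ for $j=1,\dots,k$, where $\Delta^{(j)}\in\cB(J_{0,h})$. Choose $\tau$ so large that all $x_j$ are supported in $\{0,\dots,\tau-1\}$, and let $P$ be the projection onto these times. With $\Delta^{(0)}:=I$, set
\[
\Delta:=\sum_{j=0}^k\sigma^{(j+1)\tau}P\Delta^{(j)}P\sigma^{-j\tau}.
\]
The summands have orthogonal domains and orthogonal ranges, so $\Delta\in\cB(J_{\tau,h})$. The sub-systems $\gamma_i\Delta_i$ satisfy~\eqref{eq:win}, and the response to $v=\Gamma^{-1}x_0$ is $y=\sum_{j=0}^k\sigma^{(j+1)\tau}x_j$. Therefore
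\[
\sum_{j=0}^k\|x_j\|^2\leq K_1^2\|x_0\|^2,\qquad K_1:=K\|\Gamma^{-1}\|.
\]
Starting from $x_j$ instead of $x_0$ gives $\|x_k\|\leq K_1\|x_j\|$, so $(k+1)\|x_k\|^2\leq K_1^4\|x_0\|^2$. By density and shift invariance, $\alpha_k(M)\leq K_1^2/\sqrt{k+1}$. This is less than one for large $k$, which proves 1).

If $h=\infty$, then 2) also holds for every finite $h$. Theorem~\ref{thm:exact} then gives $\nu(M)<1$, and 1) follows from~\eqref{eq:easy}. The proof of Theorem~\ref{thm:exact} uses only the implication from 1) to 2), so the argument is not circular.
\end{IEEEproof}

\begin{Example}
Consider four scalar sub-systems with gain $\gamma$, and
\[
A=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&1&1&1\\1&1&-1&-1\end{bmatrix}.
\]
Let $Y$ have the columns $[1\ 1\ 0\ 0]^\top$ and $[0\ 0\ 1\ 1]^\top$. Lemma~\ref{lem:cert} gives $\nu(A)=\|A\|=2\sqrt2$, so the DTDS test requires $\gamma<1/(2\sqrt2)$. In the norm $\max\{|y_1|+|y_2|,|y_3|+|y_4|\}$, the matrix $A$ has norm two, and diagonal matrices with entries in $[-1,1]$ are contractions. Hence $\rho_0(A)\leq2$, and for $h=0$ every $\gamma<1/2$ is admissible.

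One more tap removes the improvement. Let $\gamma=1/(2\sqrt2)$, and let $y$ alternate between the two columns of $Y$. Every entry of $\gamma Ay$ is $\pm1/\sqrt2$, so each non-zero output sample can be produced from the two preceding input samples. Thus $\rho_1(A)=\nu(A)$.
\end{Example}

\section{Applications}\label{sec:app}

The first application is a converse for a prescribed delay $\tau$, with a margin that does not depend on the size of the network.

\begin{Corollary}\label{cor:fixed}
Fix $\tau\geq1$ and a finite $h\geq32$. Let $\theta:=\tau+\lfloor h/2\rfloor$ and $\ell:=\min\{\lfloor h/32\rfloor,\lfloor\sqrt\theta\rfloor\}$. If
\[
(1-24/\ell^2)\,\nu(\Gamma A)>1,
\]
then there are linear periodic sub-systems satisfying~\eqref{eq:win} with $\beta_i=0$, and a finitely supported $v$, for which $y$ is unbounded.
\end{Corollary}
\begin{IEEEproof}
Consider the finite matrices $\Delta\Gamma A$, where $\Delta$ is a block-diagonal contraction on a frame of $\ell^2$ samples with delays in $\{-16\ell,\dots,16\ell\}$. By~\eqref{eq:growth} in the Appendix, their joint spectral radius exceeds one. For a bounded set of matrices, this implies that some finite product has spectral radius greater than one~\cite{BW}. Place frames $\theta\geq\ell^2$ steps apart, and let the factors of this product, repeated periodically, map each frame to the next, as in the proof of Theorem~\ref{thm:sg}. All delays lie in $J_{\tau,h}$. Take $v=Ax_0$ on the first frame, where $x_0$ has an unbounded orbit under the product.
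\end{IEEEproof}

The second application explains the restriction to discrete time. In continuous time, a window of any positive length already makes DTDS necessary.

\begin{Corollary}
Let $\tau,h>0$ be real, and suppose that $\Gamma A$ is not DTDS. Then there are continuous-time linear periodic sub-systems with $L_2$ gains at most $\gamma_i$, whose outputs at time $t$ depend only on their inputs in $[t-\tau-h,t-\tau]$, such that the network is not finite-gain stable.
\end{Corollary}
\begin{IEEEproof}
For small $\delta>0$, the interval $[\tau,\tau+h]$ contains $\delta J_{\tau',h'}$, with $\tau'\geq1$ and $h'\geq C_0n^{1/4}$. Apply the sub-systems of Theorem~\ref{thm:exact} separately on each grid $t_0+\delta\Z$, $t_0\in[0,\delta)$. Integrating over $t_0$ gives the gain bounds. The piecewise constant version of $v$ has finite energy, and its response does not.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
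For discrete-time sub-systems with a common window of delays, $\rho_h(\Gamma A)<1$ is the exact condition for a delay-independent gain bound. It improves on diagonal stability by a factor of at most $1+O(h^{-2})$, and it can improve only if $h=O(n^{1/4})$. Both orders are attained.

Several questions remain. The constants are far from optimal. We do not give an efficient algorithm for $\rho_h$, beyond its approximation by the convex quantity $\nu$. For a prescribed delay $\tau\geq h^2$, Corollary~\ref{cor:fixed} and Theorem~\ref{thm:rate} show that the worst-case conservatism of DTDS is $1+\Theta(h^{-2})$. For a small prescribed delay, such as $\tau=1$, they only place it between $1+\Omega(h^{-2})$ and $1+O(h^{-1})$. The threshold in Theorem~\ref{thm:exact} holds for every $\tau\geq1$.

\section*{Appendix: Proofs of Theorems~\ref{thm:rate} and~\ref{thm:exact}}

\subsection{Proof of Theorem~\ref{thm:rate}, part 1)}
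Let $\ell\geq5$ be an integer, $L:=\ell^2$, and $c:=1-24/L$. Let $\mathcal F$ be the compact set of $4\ell$-flat vectors in $\R^L$. The next lemma is a Grothendieck-type inequality for $\mathcal F$. Its proof uses Rietz's decomposition~\cite{Rietz}.

\begin{Lemma}\label{lem:round}
For any unit vectors $x_1,\dots,x_m,w_1,\dots,w_m$, there are jointly distributed random vectors $g_j,f_l\in\mathcal F$, taking finitely many values, with
\[
\E\langle g_j,f_l\rangle=cL\langle x_j,w_l\rangle\quad\text{for all }j,l.
\]
\end{Lemma}
\begin{IEEEproof}
Let $z$ be a standard Gaussian vector in $\R^L$. By Kolmogorov's inequality, with probability at least $1/2$,
\[
\max_k\Big|\sum_{t\leq k}(z_t^2-1)\Big|\leq2\ell .
\]
On this event, $\ell z/\|z\|$ belongs to $\mathcal F$ and is within distance two of $z$. The function $d(z):=\max\{\operatorname{dist}(z,\mathcal F)-2,0\}$ is therefore zero with probability at least $1/2$, so $(\E d)^2\leq\E d^2/2$. It is $1$-Lipschitz, so the Gaussian Poincar\'e inequality gives $\E d^2-(\E d)^2\leq1$. Hence $\E d^2\leq2$. A measurable nearest-point map $\Phi:\R^L\to\mathcal F$ thus satisfies
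\[
\E\|\Phi(z)-z\|^2\leq(2+\sqrt2)^2<12 .
\]
Write $\Phi(z)=Vz+R(z)$, where $V:=\E[\Phi(z)z^\top]$. Then $\E[R(z)z^\top]=0$ and $\E\|R(z)\|^2=L-\|V\|_F^2$. Also,
\[
\|V\|_F^2\geq2\tr V-L=L-\E\|\Phi(z)-z\|^2\geq L-12 .
\]

Fix $B\in\R^{m\times m}$. Let $s$ be the maximum of $\sum B_{jl}\langle x'_j,w'_l\rangle$ over unit vectors in a Hilbert space, and fix maximizers in $\R^{2m}$. Let $\Xi$ be an $L\times2m$ standard Gaussian matrix. Since $\E[\Xi x'\mid\Xi w']=\langle x',w'\rangle\Xi w'$ for unit $x',w'$, the cross terms vanish, and
\begin{multline*}
\E\langle\Phi(\Xi x'_j),\Phi(\Xi w'_l)\rangle=\|V\|_F^2\langle x'_j,w'_l\rangle\\+\E\langle R(\Xi x'_j),R(\Xi w'_l)\rangle .
\end{multline*}
The last term is an inner product of two elements of a Hilbert space, each of squared norm $L-\|V\|_F^2$. By the definition of $s$,
\[
\E\sum B_{jl}\langle\Phi(\Xi x'_j),\Phi(\Xi w'_l)\rangle\geq(2\|V\|_F^2-L)s\geq cLs .
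\]
So no $B$ separates the matrix $(cL\langle x_j,w_l\rangle)$ from the compact set of matrices $(\langle g_j,f_l\rangle)$ with $g_j,f_l\in\mathcal F$. It therefore lies in their convex hull.
\end{IEEEproof}

Assume that $\nu:=\nu(M)>0$, and take $Y$ from Lemma~\ref{lem:cert} with $\lambda=\nu$. Write row $l$ of $Y$ as $\bar y_lw_l^\top$ and row $j$ of $MY$ as $\bar u_jx_j^\top$, where $w_l,x_j$ are unit vectors. Then
\begin{equation}\label{eq:rows}
\sum_lM_{jl}\langle x_j,w_l\rangle\bar y_l=\bar u_j .
\end{equation}
By~\eqref{eq:cert}, there is a block-diagonal matrix $\Lambda$ with $\|\Lambda\|\leq1$ and $\Lambda\bar u=\nu\bar y$.

The all-ones vector $\mathbf 1\in\R^L$ is $0$-flat. For $f\in\mathcal F$, Lemma~\ref{lem:flat} gives an $L\times L$ contraction $F(f)$ with $F(f)\mathbf 1=f$ and delays at most $4\ell$ in absolute value. Let $g_j,f_l$ be as in Lemma~\ref{lem:round}, and let $Z$ be an independent, uniformly random cyclic shift of $\R^L$. Let $\Pi$ be the permutation that lists the indices in the order $1,L,2,L-1,\dots$. It puts cyclic neighbors at most two places apart. Hence
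\[
F_l:=\Pi ZF(f_l)Z^\top\Pi^\top,\qquad G_j:=\Pi ZF(g_j)Z^\top\Pi^\top
\]
have delays at most $8\ell$ in absolute value. Averaging over $Z$ replaces a vector by its mean times $\mathbf 1$, so
\[
\E[G_j^\top F_l]\mathbf 1=L^{-1}\E\langle g_j,f_l\rangle\mathbf 1=c\langle x_j,w_l\rangle\mathbf 1 .
\]
Let $F$ and $G$ act by $F_l$ and $G_l$ on the $l$th scalar channel. By~\eqref{eq:rows}, the constant signal $\bar y$ on $\{1,\dots,L\}$ is an eigenvector of $\E[\Lambda G^\top MF]$ with eigenvalue $c\nu$.

Take independent copies $(F^{(j)},G^{(j)})$, $j=1,\dots,k$. The expectation of the product of the $k$ operators $\Lambda G^{(j)\top}MF^{(j)}$ has the eigenvalue $(c\nu)^k$, so some realization of the product has norm at least $(c\nu)^k$. Put $\Delta^{(j)}:=F^{(j+1)}\Lambda G^{(j)\top}$, with $F^{(k+1)}:=I$. Since $F^{(1)}$ is a contraction,
\begin{equation}\label{eq:growth}
\|\Delta^{(k)}M\cdots\Delta^{(1)}M\|\geq(c\nu)^k .
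\end{equation}
Each $\Delta^{(j)}$, extended by zero outside the frame, belongs to $\cB(\{-16\ell,\dots,16\ell\})$. Thus $\rho_{32\ell}(M)\geq c\nu$. Take $\ell=\lfloor h/32\rfloor$. If this is less than five, the claimed bound is trivial.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:exact}, part 1)}
We split a positive semidefinite matrix into two parts of about half the rank, while balancing many linear functionals. The proof adapts the partial coloring walk of Lovett and Meka~\cite{LM} to matrices. Related rank reductions appear in work on the Johnson--Lindenstrauss lemma~\cite{AK,Jain}. Here both parts must have small rank.

\begin{Lemma}\label{lem:split}
Let $X,Q_1,\dots,Q_N\succeq0$. Let $k,\eta>0$ be real numbers with $\operatorname{rank}X\leq k$ and $\eta k\geq2$. Then $X=X_++X_-$, where $X_\pm\succeq0$ have rank at most $(1/2+\eta)k$, and
\[
|\tr Q_i(X_+-X_-)|\leq\lambda\tr Q_iX\quad\text{for all }i,
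\]
with $\lambda^2:=16\eta^{-2}k^{-1}\log\big(1+16N/(\eta k)^2\big)$.
\end{Lemma}
\begin{IEEEproof}
Write $X=VV^\top$, where $V$ has $r\leq k$ columns. Let $C_i:=V^\top Q_iV/\tr Q_iX$, with $C_i:=0$ if the trace is zero. Then $\|C_i\|_F\leq1$. Let $\mathcal K$ be the set of symmetric $r\times r$ matrices $Z$ with
\[
-I\preceq Z\preceq I,\quad\tr Z=0,\quad|\tr C_iZ|\leq\lambda\ \text{ for all }i.
\]
For $Z\in\mathcal K$, let $d(Z)$ be the dimension of the smallest face of $\mathcal K$ containing $Z$. Let $f(Z)$ count the eigenvalues of $Z$ in $(-1,1)$, and let $e(Z)$ count the indices $i$ with $|\tr C_iZ|=\lambda$. Every small symmetric perturbation that is supported on the eigenspace of these $f$ eigenvalues, and that preserves the trace and the tight constraints, stays in $\mathcal K$. Hence
\begin{equation}\label{eq:face}
f(f+1)/2\leq d+e+1 .
\end{equation}

Start at $Z_0=0$. Run a standard Brownian motion in the affine hull of the current smallest face until it reaches the relative boundary of that face. Then repeat, and stay put on reaching an extreme point. The dimension drops at each stage, so there are finitely many stages.

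The process $\|Z_t\|_F^2-\int_0^td(Z_s)\,ds$ is a martingale, $d(Z_t)$ is non-increasing, and $\|Z_t\|_F^2\leq k$. Hence $\E d(Z_t)\leq k/t$. Each $\tr C_iZ_t$ is a continuous martingale with quadratic variation at most $t$, so $\E e(Z_t)\leq2Ne^{-\lambda^2/(2t)}$. For $t=8/(\eta^2k)$, both bounds are at most $(\eta k)^2/8$. By~\eqref{eq:face}, some $Z\in\mathcal K$ satisfies
\[
f(f+1)/2\leq1+(\eta k)^2/4\leq(\eta k)^2/2,
\]
and so $f\leq\eta k$.

Since $\tr Z=0$, the multiplicities of the eigenvalues $1$ and $-1$ differ by at most $f$. They add up to $r-f$, so each is at most $r/2$. Thus $X_\pm:=V(I\pm Z)V^\top/2$ have rank at most $r/2+f$, and they satisfy the required inequalities.
\end{IEEEproof}

\begin{Lemma}\label{lem:order}
Let $R\geq2$, and let $Q_1,\dots,Q_N\succeq0$ be $r\times r$ matrices of trace one, with $r\leq R$ and $N\leq R^2$. There are $L\leq CR$ vectors $\xi_t$ such that $\sum_t\xi_t\xi_t^\top=I_r$ and
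\[
\Big|\sum_{t\leq k}\xi_t^\top Q_i\xi_t-\frac kL\Big|\leq\frac C{\sqrt R}\quad\text{for all }i\text{ and }k\leq L.
\]
\end{Lemma}
\begin{IEEEproof}
Choose the integer $d$ with $2^d\leq\sqrt R<2^{d+1}$. Set $\eta_j:=2^{-j/4}$, $k_0:=R$, and $k_{j+1}:=(1/2+\eta_j)k_j$. Since $\sum\eta_j<\infty$, we have $R2^{-j}\leq k_j\leq CR2^{-j}$. For $j<d$ we also have $\eta_jk_j\geq R4^{-j}\geq4$.

Split $I_r$ recursively to depth $d$, applying Lemma~\ref{lem:split} with $(k_j,\eta_j)$ at depth $j$, and list the pieces from left to right. The relative error at depth $j$ satisfies
\[
\lambda_j\leq C2^{3j/4}\sqrt{j+1}/\sqrt R .
\]
As $2^j\leq\sqrt R$, this gives $\sum_{j<d}\lambda_j\leq C$. Therefore every piece $X$ of depth $j$ satisfies
\[
\tr Q_iX\leq2^{-j}\prod_{l<j}(1+\lambda_l)\leq C2^{-j}.
\]

Fix $i$. Let $E_j$ be the piecewise linear function on $[0,1]$ whose value at $a2^{-j}$ is the sum of $\tr Q_iX$ over the first $a$ pieces of depth $j$. Then $E_0(x)=x$ and $|E_{j+1}-E_j|\leq C2^{-j}\lambda_j$. Hence
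\[
|E_d(x)-x|\leq\frac C{\sqrt R}\sum_j2^{-j/4}\sqrt{j+1}\leq\frac C{\sqrt R}.
\]
Write each piece of depth $d$ as a sum of exactly $\lceil k_d\rceil$ terms $\xi\xi^\top$, allowing $\xi=0$. This gives $L=2^d\lceil k_d\rceil\leq CR$ vectors. The $k$th partial sum and $E_d(k/L)$ both lie between the values of $E_d$ at the same two consecutive breakpoints. They therefore differ by at most $C2^{-d}\leq C/\sqrt R$.
\end{IEEEproof}

Let $M:=\Gamma A$ satisfy $\nu(M)\geq1$. Take $Y$ from Lemma~\ref{lem:cert} with $\lambda=1$, and let $U:=MY$. Apply Lemma~\ref{lem:order}, with $R=2\sqrt n$, to the at most $2n$ matrices
\[
Y_i^\top Y_i/\|Y_i\|_F^2,\qquad U_i^\top U_i/\|U_i\|_F^2\qquad(Y_i\neq0).
\]
Let $q(t):=Y\xi_t$ and $p:=Mq$, extended with period $L$. The energies of $q_i$ and $p_i$ over one period are $\|Y_i\|_F^2$ and $\|U_i\|_F^2$. For $Y_i\neq0$, both signals become $H$-flat after normalization, with $H=\lceil CL/\sqrt R\rceil\leq Cn^{1/4}$. Choose $C_0$ so that $4H\leq C_0n^{1/4}$.

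Apply Lemma~\ref{lem:flat} with $\theta=\tau+2H$, and multiply the resulting operator by $\|Y_i\|_F/\|U_i\|_F\leq1$. This gives a periodic contraction $\Delta_i$ with delays in $J_{\tau,4H}$ and $\Delta_ip_i=q_i$. If $Y_i=0$, set $\Delta_i:=0$.

The sub-systems $\gamma_i\Delta_i$ satisfy~\eqref{eq:win}. They are strictly causal, so the network is well-posed. Let $u(t):=Aq(t)$ for $t\geq0$, and $u(t):=0$ for $t<0$. Then $y:=\Delta\Gamma u$ equals $q$ for $t\geq\tau+4H$. Thus $v:=u-Ay$ is finitely supported, and its response is eventually equal to $q\neq0$.

By the sufficiency part of Theorem~\ref{thm:sg}, $\rho_h(M)\geq1$. Homogeneity and~\eqref{eq:easy} now give $\rho_h=\nu$.\hfill\qed

\subsection{Proof of part 2) of both theorems}
Fix $h\geq1$. Let $L:=(32h)^2$, and let $r$ be the power of two with $4L\leq r<8L$. Let $W$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$. Let $\Omega$ be a multiset of pairs $(a_0,b)\in\{\pm1\}^r\times\{\pm1\}^r$ whose $2r$ coordinates are unbiased and $4$-wise independent under the uniform distribution.

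The network has one scalar sub-system for each $(a_0,b,e)\in\Omega\times\{0,1\}$, so $n=2|\Omega|$. With it we associate the vectors $a:=W^ea_0$ and $b$. Below, $\E$ denotes the average over the sub-systems. Let $U,Y\in\R^{n\times r}$ have the rows $a^\top/\sqrt n$ and $b^\top/\sqrt n$, respectively, and define
\[
M:=UY^\top .
\]
Then $U^\top U=Y^\top Y=I$ and $MY=U$, and all rows of $U$ and $Y$ have the same norm. By Lemma~\ref{lem:cert}, $\nu(M)=\|M\|=1$.

\begin{Lemma}\label{lem:lower}
Suppose that $\kappa\geq1$, and that $\E Z^4\leq\kappa(\E Z^2)^2$ for every function of the form $Z=a^\top Pa-b^\top Qb$. Then
\[
\rho_h(M)\leq1-2^{-21}\kappa^{-1}h^{-2}.
\]
\end{Lemma}
\begin{IEEEproof}
It is enough to prove this bound for $\|Y^\top\Delta U\|$, for all $\Delta\in\cB(J_{0,h})$. Let $\xi,\zeta$ be finitely supported $\R^r$-valued signals of norm one. For each sub-system $i$, put $p:=a^\top\xi$ and $q:=b^\top\zeta$. Then
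\[
\langle\zeta,Y^\top\Delta U\xi\rangle=\E\langle q,\Delta_ip\rangle,\qquad\E\|p\|^2=\E\|q\|^2=1 .
\]

\emph{Step 1: a weighted inequality.} Let $\delta:\Z\to[-1/2,1/2]$, and let $\delta^+(s):=\max_{0\leq j\leq h}\delta(s+j)$. Integrating $\|\Delta_ip\|_S^2\leq\|p\|^2_{S-J_{0,h}}$ over the superlevel sets $S$ of $1+\delta$ gives
\[
\sum_t(1+\delta)(\Delta_ip)^2\leq\sum_t(1+\delta^+)p^2 .
\]
Since $2xy\leq(1+\delta)x^2+(1-\delta+2\delta^2)y^2$ for all real $x,y$, it follows that
\begin{multline}\label{eq:weight}
2\langle q,\Delta_ip\rangle\leq\|p\|^2+\|q\|^2+\sum_t\delta(p^2-q^2)\\+\sum_t(\delta^+-\delta)p^2+2\sum_t\delta^2q^2 .
\end{multline}
The weight $\delta$ may depend on $i$.

\emph{Step 2: the local energies fluctuate.} For $k\in\Z$, let $\chi_k(t):=\max\{1-|t/L-k|,0\}$, so that $\sum_k\chi_k=1$. Define
\[
Z_k:=\sum_t\chi_k(p^2-q^2)=a^\top P_ka-b^\top Q_kb,
\]
where $P_k:=\sum_t\chi_k\xi\xi^\top$ and $Q_k:=\sum_t\chi_k\zeta\zeta^\top$. Let $s_k:=(\E Z_k^2)^{1/2}$.

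Write $\operatorname{dg}$ for the diagonal part of a matrix. By $4$-wise independence, the two quadratic forms in $Z_k$ are uncorrelated given $e$. Moreover, for symmetric $P$, the variance of $a_0^\top Pa_0$ is $2\|P\|_F^2-2\|\operatorname{dg}P\|_F^2$, which is unchanged by adding a multiple of $I$ to $P$. With $P:=P_k-(\tr P_k/r)I$, averaging over $e$ gives
\[
s_k^2\geq2\|P\|_F^2-\|\operatorname{dg}P\|_F^2-\|\operatorname{dg}(W^\top PW)\|_F^2 .
\]
If $D,D'$ are traceless diagonal matrices, then $\tr(DWD'W^\top)=0$. By Bessel's inequality, the last two squared norms add up to at most $\|P\|_F^2$. Since $P_k$ has rank at most $2L$,
\[
s_k^2\geq\|P\|_F^2\geq\Big(\frac1{2L}-\frac1r\Big)(\tr P_k)^2\geq\frac{(\tr P_k)^2}{4L}.
\]
As $\sum_k\tr P_k=1$, we obtain $\sum_ks_k\geq1/(2\sqrt L)$.

\emph{Step 3: the choice of weight.} Let $\phi_k$ be $Z_k/s_k$ truncated to $[-\sqrt{2\kappa},\sqrt{2\kappa}]$, with $\phi_k:=0$ if $s_k=0$. Then $\E\phi_k^2\leq1$. For $s_k>0$,
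\[
\E\phi_kZ_k\geq s_k\Big(1-\frac{\E Z_k^4}{2\kappa s_k^4}\Big)\geq\frac{s_k}2 .
\]
Set
\[
\delta:=-\varepsilon\sum_k\phi_k\chi_k,\qquad\varepsilon:=\frac1{2048\kappa h}.
\]
Then $\delta^2\leq2\kappa\varepsilon^2\leq1/4$.

We now average the three sums in~\eqref{eq:weight}. The first has mean $-\varepsilon\sum_k\E\phi_kZ_k\leq-\varepsilon/(4\sqrt L)$. For the second, each increment $\delta(t+1)-\delta(t)$ equals $\varepsilon(\phi_k-\phi_{k+1})/L$ for some $k$ that depends only on $t$. Hence $\delta^+(t)-\delta(t)$ has root mean square at most $2\varepsilon h/L$. Also, $\E p(t)^4\leq3\|\xi(t)\|^4$. By Cauchy--Schwarz, the second sum has mean at most $4\varepsilon h/L$. The last term has mean at most $4\kappa\varepsilon^2$. Altogether,
\begin{align*}
2\E\langle q,\Delta_ip\rangle&\leq2-\frac\varepsilon{128h}+\frac\varepsilon{256h}+\frac\varepsilon{512h}\\&=2-2^{-20}\kappa^{-1}h^{-2},
\end{align*}
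which proves the lemma.
\end{IEEEproof}

For Theorem~\ref{thm:rate}, let $\Omega$ be the whole cube. A polynomial $Z$ of degree two in independent signs satisfies $\E Z^4\leq81(\E Z^2)^2$ by Bonami's inequality~\cite[Chapter~9]{OD}. Applying this for each value of $e$ shows that Lemma~\ref{lem:lower} holds with $\kappa=162<2^8$.

For Theorem~\ref{thm:exact}, use a $4$-wise independent sample space with $|\Omega|\leq Cr^2$, which exists by~\cite{ABI}. The network then has $n\leq Ch^4$ sub-systems. Every function on $n$ equally likely points satisfies $\E Z^4\leq n(\E Z^2)^2$, so Lemma~\ref{lem:lower} gives $\rho_h(M)<1=\nu(M)$. Adding zero rows and columns changes neither number, and gives an example for every $n\geq Ch^4$.\hfill\qed

\end{document}
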